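# Margins and Overfitting in Multiclass Boosting by Elimination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AdaBoost.Iter [4] deletes one of $k$ classes in each epoch and renumbers the survivors. Its published generalization bound depends on the margin of the correct class and not on the number of rounds. We show that this bound is false. On a fixed noise-free problem with three classes and weak classifiers of Graph dimension at most 3, the algorithm attains a constant margin on all $m$ training instances and has test error at least 99%. It does so in $O(m)$ rounds, using an exact weak learner and deleting the lowest score.

We then ask which bounds hold for all votes with training margin $\theta\le1/8$, when deletion depends only on the scores and spares every class with that margin. No deterministic rule admits a nontrivial bound. For randomized rules, fixed $k\ge3$, and at most $e^d$ weak classifiers with $d\ge\ln(8k^2m)$, the optimal expected error is $\min\{1,\sqrt{d/(\theta^2m)}\}$ up to logarithmic factors. This is the square root of the rate for binary voting. Subsampling the voters before each deletion gives the rate $k^2d/(\theta^2m)$, which is tight for that method up to logarithmic factors.

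## CCS CONCEPTS

• **Theory of computation → Boosting**; Sample complexity and generalization bounds.

## KEYWORDS

Multiclass Boosting, Margin Bounds, Iterative Elimination, Lower Bounds

## 1 INTRODUCTION

A binary voting classifier with large training margins generalizes, however many voters it has [13]. If all $m$ training instances have margin $\theta$ and there are $e^d$ weak classifiers, the test error is at most of order $d/(\theta^2m)$, up to a logarithm [2]. The lower bounds of [5, 6] and the upper bound of [10] essentially settle the binary theory, and [7] gives the tight rate for AdaBoost itself.

With more classes, [12] showed that the weak learning condition of SAMME [14] is insufficient for boosting. AdaBoost.Iter [4] uses the condition repeatedly. Each epoch trains a vote, deletes one class at each instance, and renumbers the survivors for the next epoch. [3] analyzed a related recursion by sample compression, which gives a bound that grows with the number of rounds. Corollary 6.4 of [4] asserts a bound that does not: it involves only the margins of the correct class.

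This paper shows that renumbering breaks the margin argument. Suppose that the correct class is 2 out of $\{1,2,3\}$. Its next number is 1 if class 1 is deleted, and 2 if class 3 is deleted. The next target therefore depends on a contest between two *wrong* classes, about which the margin says nothing. A tiny difference between seen and unseen instances can decide that contest. We construct a problem on which the algorithm's own weight updates produce such a difference, and the test error is at least 99%.

We next determine how much of the bound can be recovered. The table gives the best guarantee on expected test error that holds for all votes with margin $\theta\le1/8$ on every training instance. It assumes $k\ge3$, $d\ge\ln(8k^2m/\theta^2)$, and rules that spare any class with margin $\theta$. Constants, logarithms and truncation at 1 are omitted.

| Deletion method | Lower bound | Upper bound |
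|---|---|---|
| Any deterministic function of the scores | $1$ | $1$ |
| Best randomized function of the scores | $k\sqrt{d/(\theta^2m)}$ | $k^{5/2}\sqrt{d/(\theta^2m)}$ |
| Lowest score after subsampling the voters | $k^2d/(\theta^2m)$ | $k^2d/(\theta^2m)$ |

Our lower bounds use votes that treat seen and unseen instances differently, as in [5, 6]. There the difference must be comparable to the margin, whereas here it can be far smaller. Our upper bounds use the sampling of voters from [13]. [11] bounded the error of multilayer combinations of classifiers using margins at the intermediate decisions. In the second row we have no such margins, and later votes may depend on earlier random rules. Sampling at a single accuracy gives only $m^{-1/3}$ in that setting. We reach $m^{-1/2}$ by comparing many continuations of one training run, which share the cost of describing a vote accurately.

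Section 2 fixes the model, and Section 3 gives the counterexample. Section 4 proves the lower bounds for arbitrary rules. Sections 5 and 6 analyze random thresholds and subsampling. Section 7 states what remains open.

## 2 PRELIMINARIES

Let $y:X\to[k]=\{1,\dots,k\}$ be the true classifier, where $k\ge3$. The sample $S$ consists of $m$ independent draws from a distribution $\mathcal D$ on $X$. We write $\mathbf P_{\mathcal D}$ and $\mathbf P_S$ for population and empirical probabilities, and take all maps to be measurable. The letters $c,C$ denote positive absolute constants.

We index epochs by the number $j=k,k-1,\dots,2$ of surviving classes. At each instance the survivors are listed in increasing order and identified by their *positions* $1,\dots,j$. Let $\mathcal H$ be the set of weak classifiers, and let $\mathcal H_j$ contain those with values in $[j]$.

**Definition 2.1.** A *vote* in epoch $j$ is a finitely supported distribution $w_j$ on $\mathcal H_j$. The *share* of position $a$ at $x$ is $w_j\{h:h(x)=a\}$, and its *score* is
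$$\psi_j^a(x)=j\,w_j\{h:h(x)=a\}-1 .$$

Scores are at least $-1$ and sum to zero. They are the normalized scores of [4, Appendix B].

**Definition 2.2.** A *rule* $R_j$ maps score vectors to $[j]$. It is *$\theta$-safe* if it never selects a position whose score is at least $\theta$. A *cascade* consists of a vote and a rule for each epoch. At $x$, epoch $j$ deletes the class in position $R_j(\psi_j(x))$, and the last survivor is the prediction. The cascade has *margin $\theta$ at $x$* if $y(x)$ survives and its position has score at least $\theta$ in every epoch.

We write $\mathrm{err}_{\mathcal D}$ and $\mathrm{err}_S$ for the test and training errors of a cascade.

**Definition 2.3.** Rules may be random, with distributions fixed in advance. They are independent of one another and of $S$. A *trainer* chooses $w_j$ after seeing the labeled sample and $R_k,\dots,R_{j+1}$. Then $R_j$ is drawn, and the same realized rule is applied at every instance.

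AdaBoost.Iter is one such trainer. Each epoch starts from uniform weights on $S$ and lasts $K$ rounds. A round selects $h\in\mathcal H_j$, computes its weighted error $\epsilon$ in predicting the correct position, and multiplies the weights of misclassified instances by
$$\lambda=\left(\frac{(j-1)(1-\epsilon)}{\epsilon}\right)^{j/(2(j-1))}\tag{1}$$
before renormalizing. The round's weight in the vote is proportional to $\ln\lambda$. This is the update of [4, Section 5.2], with $\lambda=e^{j\alpha}$.

That section deletes the position with the lowest score, breaking ties in a fixed way. We call this the *lowest-score rule*. The pseudo-code in [4] instead deletes the last position with a negative score. Both rules are deterministic and $\theta$-safe for every $\theta>0$.

## 3 OVERFITTING WITH LARGE MARGINS

Fix $k$, $\theta$ and the Graph dimension of $\mathcal H$. If all training margins exceed $\theta$, Corollary 6.4 of [4] asserts that the following probability vanishes as $m\to\infty$, for any $K$: the probability that the correct class of a test instance has a nonpositive score in some epoch.

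**Example 3.1.** Let $X$ consist of $I=[0,1]$ and three further points $u,v,o$. The table defines $y$ and the members of $\mathcal H$, with one classifier $g_{3,z}$ for every $z\in I$.

| | $u$ | $x\in I$ | $v$ | $o$ |
|---|---|---|---|---|
| $y$ | 1 | 2 | 3 | 3 |
| $g_0$ | 1 | 2 | 3 | 1 |
| $g_1$ | 1 | 1 | 1 | 3 |
| $g_2$ | 2 | 2 | 2 | 3 |
| $g_{3,z}$ | 3 | 2 if $x=z$, otherwise 3 | 3 | 3 |
| $f_u$ | 2 | 2 | 2 | 2 |
| $f_v$ | 1 | 2 | 1 | 2 |
| $f_o$ | 1 | 2 | 2 | 1 |

Given $0<\eta\le1/2$, put $\zeta=\eta/4$ and $\Lambda=40/\zeta$. Let $\mathcal D$ spread mass $1-\eta$ uniformly on $I$, and give $\eta/2$ to $v$, $\eta/(4\Lambda)$ to $u$, and the rest to $o$.

On any four points $\mathcal H$ has at most $11<2^4$ restrictions, so its Graph dimension is at most 3.

**Theorem 3.2.** *In Example 3.1, run AdaBoost.Iter with the lowest-score rule, selecting in each round any classifier of least weighted error. There is a constant $C_\eta$ such that, with probability tending to 1 as $m\to\infty$, the following hold for every $K\ge C_\eta m$.*

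1. *Under every weighting of $S$, the least error is at most $2/5$ for the first epoch's targets and at most $1/3$ for the second's.*
2. *The cascade has margin greater than $1/8$ at every training instance.*
3. *The cascade errs on all of $I\setminus S$, so $\mathrm{err}_{\mathcal D}\ge1-\eta$.*

*Proof.* Appendix A. □

The weight updates keep the votes for classes 1 and 3 on $I$ within a constant of each other, with class 3 ahead. Each training point $z$ escapes the votes for class 3 cast by $g_{3,z}$. After $O(m)$ rounds this reverses the order on the sample, and only there.

Part 1 says that the weak learning condition holds with a constant edge in both epochs. A deleted class has a nonpositive score, so parts 2 and 3 contradict Corollary 6.4 of [4]. The contradiction also holds for unnormalized scores, since the vote weights sum to more than 1. It does not depend on whether one predicts the last survivor or counts positive scores as in [4, Section 5.4], since the corollary concerns the scores themselves. Replacing $I$ by $m^3$ equally likely points refutes its finite-class version by the same proof.

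The gap in [4] is that a margin bound for a fixed target is applied to the renumbered target, which depends on $S$.

## 4 LOWER BOUNDS FOR EVERY RULE

We now allow any safe rule. Because a margin bound is a statement about all votes with large margins, we also allow any trainer. The following Hadamard construction is standard; see, for example, [1].

**Lemma 4.1.** *Let $n$ be a power of two and $q$ a positive integer. There is a set $\mathcal G$ of at most $(2n)^q$ functions $[qn]\to\{0,1\}$, including both constants, whose convex hull contains every $f$ with $\|f-\frac12\|_\infty\le1/(2\sqrt n)$.*

*Proof.* Let $H_1,\dots,H_n$ be the rows of a Hadamard matrix, with $H_1=\mathbf 1$. If $v=\sum_i c_iH_i$ and $\|v\|_\infty\le n^{-1/2}$, then $\sum_i c_i^2\le1/n$, so $\sum_i|c_i|\le1$. Thus the functions $(1\pm H_i)/2$ suffice for $q=1$. In general, use all combinations of these functions on $q$ blocks, and mix independently across blocks. □

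**Theorem 4.2.** *Let $k\ge3$ and $0<\theta\le1/8$, and fix $\theta$-safe rules. For every $m$, in each case below there are a distribution, a target, and a trainer that always attains margin $\theta$ on all of $S$, with the stated error.*

1. *If the rules are deterministic, then $\mathrm{err}_{\mathcal D}=1$ with $\mathcal H$ the decision stumps on $[0,1]$. Also, $\mathrm{err}_{\mathcal D}\ge1/2$ for some $\mathcal H$ of size at most $8k^2m$.*
2. *For arbitrary random rules and every integer $1\le q\le m$, there is an $\mathcal H$ of size at most $k^2(8m)^q$ with*
$$\mathbf E\,\mathrm{err}_{\mathcal D}\ \ge\ \frac14\min\left\{1,\ \frac{k}{320\,\theta}\sqrt{\frac qm}\right\}.$$

*Proof.* **Marking the sample.** We use a set $\mathcal G$ of binary functions that contains both constants and has $\frac12+\sigma\mathbb I_S$ in its convex hull. There are two choices, each with $\mathcal D$ uniform.

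- On $[0,1]$, take the indicators of closed half-lines. Averaging $\frac12(\mathbb I[x\le z]+\mathbb I[x\ge z])$ over $z\in S$ gives $\sigma=1/(2m)$.
- On $[qn]$, take Lemma 4.1 with $n$ the least power of two satisfying $qn\ge2m$. Then $|\mathcal G|\le(8m)^q$, we may take $\sigma=\frac14\sqrt{q/m}$, and $\mathbf P_{\mathcal D}(X\setminus S)\ge1/2$.

Give $\frac12+\sigma\mathbb I_S$ weight at most $2/5$ and put the rest on constants. This shows
$$t+\delta\,\mathbb I_S\in\operatorname{conv}\mathcal G\qquad\text{for }\tfrac15\le t\le\tfrac45,\quad0\le\delta\le\tfrac{2\sigma}5.\tag{2}$$
Let $\mathcal H$ consist of the classifiers "$a$ if $g(x)=1$, otherwise $b$", for $g\in\mathcal G$ and $a,b\in[k]$. Let $y\equiv\lceil k/2\rceil$.

**One epoch.** Consider one of the first $s=\lceil k/8\rceil$ epochs, and suppose that the correct class has the same position $r$ at every instance. Both $r-1$ and $j-r$ lie between $1$ and $\lfloor k/2\rfloor$.

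Put $\kappa=(1+\theta)/j$. Let $p(t)$ be the share vector that gives $\kappa$ to position $r$, divides $(1-\kappa)t$ equally among the lower positions, and divides $(1-\kappa)(1-t)$ equally among the higher ones. Position $r$ has score $\theta$, so it survives. For every $f\in\operatorname{conv}\mathcal G$, some vote has shares $p(f(x))$. It uses the constant $r$ with probability $\kappa$. Otherwise it draws $g$ with mean $f$, and draws $a<r$ and $b>r$ uniformly.

Define
$$t_0=1-\frac{(j-r)\kappa}{1-\kappa},\qquad t_1=\frac{(r-1)\kappa}{1-\kappa}.$$
Then $t_1-t_0=\theta/(1-\kappa)\in(0,2\theta]$. Both $t_1$ and $1-t_0$ are at most $9\lfloor k/2\rfloor/(8j-9)$. This is at most $4/5$, because $j=k$ when $k\le8$ and $8j-9>6k$ when $k\ge9$. Hence $[t_0,t_1]\subset[1/5,4/5]$.

At $p(t_0)$ every higher position has score $\theta$, so a safe rule deletes below $r$. At $p(t_1)$ every lower position has score $\theta$, so it deletes above $r$. Divide $[t_0,t_1]$ into $M=\lceil5\theta/\sigma\rceil$ equal intervals. Every realized rule deletes on opposite sides of $r$ at the endpoints of some interval. Thus some fixed interval $[t,t+\delta]$ has this property with probability at least $1/M$, and with probability 1 if the rule is deterministic.

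The trainer uses $f=t+\delta\mathbb I_S$, which (2) permits. When the property holds, the correct class has one new position on $S$ and a different one on $X\setminus S$. Call this a *split*. Otherwise it again has a common position everywhere.

**Across epochs.** The trainer repeats this step until a split occurs or $s$ epochs have passed. Afterwards it always puts the whole vote on the constant classifier naming the correct position on $S$. All training margins are at least $\theta$. These remaining epochs delete the same positions everywhere, so after a split the cascade errs on all of $X\setminus S$. This proves part 1, with $q=1$ for the finite class.

For random rules, independence across epochs gives a split with probability at least $1-(1-1/M)^s\ge\frac12\min\{1,s/M\}$. Either $M=1$ or $M\le40\theta\sqrt{m/q}$, and part 2 follows. □

With four classes, even the existence of a perfect large-margin cascade does not make a problem learnable.

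**Example 4.3.** Label a finite subset of $[0,1]$ arbitrarily with classes 2 and 3. By (2), a mixture $f$ of half-line indicators exceeds $1/2$ on class 3 and is below $1/2$ on class 2. Use the shares
$$\left(\tfrac{1-f}4,\tfrac38,\tfrac38,\tfrac f4\right),\qquad\left(\tfrac13,\tfrac23,0\right),\qquad(0,1)$$
in the three epochs, with the lowest-score rule. The first deletion leaves the correct class in position 2, and the later epochs preserve it. Thus cascades of stumps shatter every finite set with margin $1/2$.

## 5 RANDOM THRESHOLDS

The rate in part 2 of Theorem 4.2 is attained by a rule based on the correlated sampling of [8, 9].

**Definition 5.1.** Let $0<\theta\le1$. The *random-threshold rule* draws independent pairs $(a_1,\tau_1),(a_2,\tau_2),\dots$ uniformly from $[j]\times(-1,\theta)$. Given $\psi$, it deletes $a_s$ for the first $s$ with $\psi^{a_s}<\tau_s$.

The rule is $\theta$-safe. Almost surely every position appears with a positive threshold, so the rule is defined on all score vectors.

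Write $\bar\psi^a=\min\{\psi^a,1\}$ for the *clipped* score. Measure the distance between score vectors by $\|\bar\psi-\bar\psi'\|_\infty/\theta$. The *clearance* of $\psi$ is its distance from the set of score vectors on which the realized rule decides differently. Clearance is 1-Lipschitz. Indeed, for two vectors with the same decision it is the distance to a common set, and otherwise both clearances are at most the distance between the two vectors.

**Lemma 5.2.** *A fixed score vector has clearance at most $\delta$ with probability at most $2\delta$.*

*Proof.* Since scores sum to zero, a pair triggers deletion with probability
$$\frac1j\sum_a\frac{(\theta-\psi^a)_+}{1+\theta}\ge\frac\theta{1+\theta}.$$
So at most $(1+\theta)/\theta$ pairs are examined in expectation. Call a pair *close* if $|\bar\psi^{a}-\tau|\le\theta\delta$. This has probability at most $2\theta\delta/(1+\theta)$. By Wald's identity, the expected number of close pairs examined is at most $2\delta$. If none is close, the clearance exceeds $\delta$. □

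**Theorem 5.3.** *Let $0<\theta\le1$ and $d\ge\max\{1,\ln|\mathcal H|\}$. Under the random-threshold rule, every trainer satisfies*
$$\mathbf E\,\mathrm{err}_{\mathcal D}\ \le\ 14\,\mathbf E\,\mathrm{err}_S+C\,k^{5/2}\ln(km)\sqrt{\frac d{\theta^2m}} .$$

*Proof.* Appendix B. □

The theorem allows any number of rounds. Margins serve only to make the training error small.

**Corollary 5.4.** *Fix $k\ge3$. Let $m\ge2$, $0<\theta\le1/8$ and $d\ge\ln(8k^2m)$. Consider the worst expected test error over problems with $\ln|\mathcal H|\le d$ and trainers that always attain margin $\theta$ on $S$. Its infimum over $\theta$-safe random rules is $\min\{1,\sqrt{d/(\theta^2m)}\}$, up to a factor $O_k(\ln m)$.*

*Proof.* Combine Theorem 5.3 with Theorem 4.2 for $q=\min\{m,\lfloor d/\ln(8k^2m)\rfloor\}$. □

## 6 RECOVERING THE FAST RATE

By Theorem 4.2, a faster rate requires using more than the scores or assuming more than the margin. Either suffices.

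*Thinning* replaces each vote, before its deletion step, by the average of
$$n=\lceil80k\theta^{-2}\ln(2k^2m)\rceil$$
independent draws from it. The trainer sees the thinned vote before choosing the next one. Alternatively, we can leave the votes unchanged and measure the *gap* of an epoch, which is the difference between its two lowest scores.

**Theorem 6.1.** *Use the lowest-score rule. Let $0<\theta\le1$, $d\ge\max\{1,\ln|\mathcal H|\}$ and $D=k^2d\ln(km)/\theta^2$. Every trainer satisfies*
$$\mathbf E\,\mathrm{err}_{\mathcal D}\le\mathcal L+C\left(\sqrt{\mathcal LD/m}+D/m\right)$$
*in each of the following settings.*

1. *Votes are thinned, and $\mathcal L$ is the expected fraction of $S$ on which the correct class enters some epoch and has score below $\theta$ there, before thinning.*
2. *Votes are not thinned, and $\mathcal L$ is the expected fraction of $S$ that is misclassified or has some gap below $\theta$.*

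**Proposition 6.2.** *For $k\ge3$, $0<\theta\le1/2$ and every positive integer $q$, there is an $\mathcal H$ of size at most $k^5(2/\theta^2)^q$ with the following property. For every $m$, every learning algorithm has expected error at least $c\min\{1,k^2q/(\theta^2m)\}$ on some problem that a lowest-score cascade classifies everywhere with margin $\theta$ and all gaps at least $\theta$.*

*Proof of both results.* Appendix C. □

Part 2 of Theorem 6.1 applies to AdaBoost.Iter as it stands. For finite $\mathcal H$, and in expectation, it replaces Corollary 6.4 of [4], with a factor $k$ in front of $m^{-1/2}$ where that corollary has $k^2$. Appendix C also shows that the term $D/m$ is necessary in both settings, up to logarithms.

## 7 CONCLUSION

Once the surviving classes are renumbered, the margin of the correct class no longer controls generalization. Safe deterministic rules admit no margin bound, and for a fixed number of classes the best safe randomized rule attains the square root of the binary rate. Thinning the votes or measuring the gaps restores the fast rate.

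We have not determined the dependence on $k$ for randomized rules, which lies between $k$ and $k^{5/2}$. The weak classifiers in Theorem 3.2 are built for the purpose, and we do not know whether AdaBoost.Iter overfits as severely with exactly optimized decision stumps.

## A PROOF OF THEOREM 3.2

**The Sample.** Call the sample points at $o$, at $u$, in $I$ and at $v$ groups $0,1,2,3$, with sizes $n_0,\dots,n_3$. With probability tending to 1, the points in $I$ are distinct and
$$n_0,n_3\ge\zeta m,\qquad n_2\ge m/3\ge100\Lambda/\zeta,\qquad\Lambda<n_3/n_1<4\Lambda .$$
Fix such a sample.

**One Round of the First Epoch.** Let $a_i$ be the current weight of group $i$, and let $\mu$ be the largest weight of a point in group 2. Each of $f_u,f_v,f_o$ errs on both $v$ and $o$. These classifiers are strictly worse than $g_0$ and are never selected.

Say that $g_0,g_1,g_2,g_{3,z}$ have types $0,1,2,3$. The least errors of the four types are
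$$a_0,\qquad a_2+a_3,\qquad a_1+a_3,\qquad a_1+a_2-\mu .$$
The last is attained exactly when $z$ is a heaviest point of group 2. Put
$$a^*=\max\{a_1,a_2,a_3+\mu\}\ge(1-a_0)/3,\qquad b=1-a_0-a^*.$$
The selected classifier has error $\epsilon=\min\{a_0,b\}\le\min\{a_0,\frac23(1-a_0)\}\le2/5$. This holds under every weighting.

By (1), $2\le\lambda\le2(1-\epsilon)/\epsilon$. The normalizer $1-\epsilon+\lambda\epsilon$ lies in $[1,3]$, so every point keeps at least a third of its weight. The new weight $\epsilon'$ of the misclassified set satisfies
$$\tfrac{10}7\epsilon\le\frac{2\epsilon}{1+\epsilon}\le\epsilon'\le\tfrac23.\tag{3}$$

**Lemma A.1.** *Throughout the first epoch:*

- *(i) every $a_i$ is at most $1-\zeta$;*
- *(ii) every classifier has error at least $\zeta/20$;*
- *(iii) the weights of points in group 2 are within a factor $\Lambda$ of one another.*

*Consequently $\lambda\le\Lambda$ and $\mu\le\zeta a_2/100$.*

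*Proof.* The consequences follow from $\lambda\le2/\epsilon$ and $\mu\le\Lambda a_2/n_2$. The three statements hold initially. Assume that they hold before a round.

Only a type 3 round changes ratios within group 2. It divides a largest weight by $\lambda\in[2,\Lambda]$ relative to the others, which preserves (iii). In particular the new value $\mu'$ is at most $\zeta/100$.

A group that is classified correctly loses weight. By (3), any other group ends with weight at most $2/3+\mu\le1-\zeta$. This preserves (i).

For (ii), note that $\max\{a_0,b\}\ge(1-a^*)/2\ge(\zeta-\mu)/2$ and $a^*\ge\zeta/3$. If type 0 is selected, each other type has error at least $b\ge(\zeta-\mu)/2$. Suppose that type $i\ge1$ is selected. Then type 0 has error $a_0\ge(\zeta-\mu)/2$. The two remaining types misclassify group $i$, apart from at most one point when $i=2$, so their errors are at least $a^*-\mu$.

Thus every unselected type has error at least $\zeta/4$ before the update, and at least $\zeta/12$ after it. Every classifier of the selected type has new error at least $\epsilon'-\mu'\ge\zeta/14-\zeta/100\ge\zeta/20$. □

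**Accumulated Votes.** Let $L_i$ be the sum of $\ln\lambda$ over the rounds of type $i$ so far. Let $s_z$ be the part of $L_3$ due to $g_{3,z}$. Up to a common factor, the weights of groups 0, 1, 3 and of a point $z$ in group 2 are, respectively,
$$n_0e^{-L_1-L_2-L_3},\qquad n_1e^{-L_0-L_1},\qquad n_3e^{-L_0-L_3},\qquad e^{-L_0-L_2-s_z}.$$
Each round adds at most $\ln\Lambda$ to one $L_i$. Put $C_0=\ln(8\Lambda^2)$.

- Type 1 requires $a_1\ge a_3$, hence $L_1<L_3-\ln\Lambda$. After the round, $L_1<L_3$.
- Type 2 requires $a_2\ge a_3$, hence $L_2\le L_3+\ln(1/\zeta)$. After the round, $L_2\le L_3+C_0$.
- Type 3 requires $a_3+\mu\ge\max\{a_1,a_2\}$. Since $\mu\le a_2/2$, we get $\mu\le a_3$ and $a_1\le2a_3$. Hence $L_3\le L_1+\ln(8\Lambda)$. After the round, $L_3\le L_1+C_0$.
- Type 0 requires $a_0\le a_1+a_2+a_3$, hence $L_0\le L_1+L_2+L_3+\ln(1/\zeta)$. After the round, $L_0\le L_1+L_2+L_3+C_0$.

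Each concluding inequality is preserved by rounds of the other types. So all four hold throughout the epoch, except that the first is an equality while $L_1=L_3=0$. Summing them gives
$$K\ln2\le L_0+L_1+L_2+L_3\le6L_3+3C_0 .$$
The $s_z$ sum to $L_3$ over group 2, and by (iii) they differ by at most $\ln\Lambda$. Hence $s_z\ge L_3/m-\ln\Lambda$. For $K\ge C_\eta m$ with $C_\eta$ large enough, this exceeds $C_0$, and
$$L_3-s_z<L_1<L_3\qquad\text{for every }z\in S\cap I.\tag{4}$$

**Margins.** In either epoch, start with unit weights and perform each update by dividing the weights of correctly classified points by $\lambda$. A round multiplies the total weight by $\epsilon+(1-\epsilon)/\lambda$. A point whose correct position has final share at most $\pi$ ends with weight at least $\prod_t\lambda_t^{-\pi}$. So no such point exists if
$$m\prod_{t=1}^K\Big(\epsilon_t+\frac{1-\epsilon_t}{\lambda_t}\Big)\lambda_t^\pi<1.\tag{5}$$

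In the first epoch take $\pi=4/9$ and $\omega=2(1-\epsilon)/\epsilon\ge3$. A factor in (5) equals $(2+\omega^{1/4})\omega^{1/3}/(\omega+2)$. The derivative of its logarithm with respect to $\ln\omega$ is at most $\frac14+\frac13-\frac35<0$. Its value at $\omega=3$ is below $0.96$. Thus (5) holds, and every correct class on $S$ has score above $1/3$ and survives.

By (4), class 3 is deleted on $S\cap I$. The second epoch's target is therefore position 1 on $u$ and position 2 on the rest of the sample. The available classifiers are $\mathcal H_2=\{f_u,f_v,f_o\}$, which err exactly on $u$, $v$ and $o$ respectively. So the least error is at most $1/3$ under every weighting, and it is positive during the run.

Take $\pi=9/16$ and note that now $\lambda=(1-\epsilon)/\epsilon\ge2$. A factor in (5) equals $2\lambda^{9/16}/(1+\lambda)$. It decreases for $\lambda\ge2$ and is below $0.99$ at $\lambda=2$. Hence every correct position on $S$ has score above $1/8$.

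**Unseen Instances.** At $x\in I\setminus S$, classes 1 and 3 receive votes $L_1<L_3$ in the first epoch. Class 3 therefore survives and takes position 2. Every member of $\mathcal H_2$ votes for position 2 at $x$. The cascade predicts class 3, while $y(x)=2$. □

## B PROOF OF THEOREM 5.3

**Preliminaries.** By conditioning on its coins, assume that the trainer is deterministic. Let $S'$ be an independent sample of size $m$, which the trainer does not see. We use two standard estimates.

**Lemma B.1.** *For a fixed finite family $\mathcal F$ of subsets of $X$ and any $t>0$,*
$$\mathbf E\max_{B\in\mathcal F}\big[\mathbf P_{S'}(B)-2\mathbf P_S(B)\big]\le\frac{3\ln|\mathcal F|}m,\tag{6}$$
$$\mathbf E\max_{B\in\mathcal F}\big[\mathbf P_{\mathcal D}(B)-(1+t)\mathbf P_S(B)\big]\le\Big(1+\frac1t\Big)\frac{\ln|\mathcal F|}m.\tag{7}$$

*Proof.* Let $Z_B$ denote the bracket, and use $\mathbf Ee^{\xi m\mathbf P_S(B)}\le\exp(m\mathbf P_{\mathcal D}(B)(e^\xi-1))$. For (6), $\mathbf Ee^{mZ_B/3}\le1$ because $e^{1/3}+e^{-2/3}\le2$. For (7), $\mathbf Ee^{mtZ_B/(1+t)}\le1$ because $1-e^{-t}\ge t/(1+t)$. Sum over $B$ and apply Jensen's inequality. □

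**Lemma B.2.** *Replace a vote on $j$ positions by the average of $n$ independent draws from it. For $0<t\le1$, a given clipped score at a given instance moves by at least $t$ with probability at most $2e^{-nt^2/(5j)}$.*

*Proof.* If $\psi^a(x)\le1$, each variable $j\,\mathbb I[h(x)=a]$ lies in $[0,j]$ and has variance at most $2j$. Bernstein's inequality gives the bound, and clipping cannot increase the change. If $\psi^a(x)>1$, the event is that the sampled score is at most $1-t$. This is no more likely than when $\psi^a(x)=1$. □

**Approximation.** Put $Q=6kd\ln(8km)/\theta^2$, and let $0<\delta\le1$. By Lemma B.2 and a union bound, every vote has an approximation whose score vectors are within distance $\delta$ of its own on all of $S\cup S'$, and which averages $\lceil5k\ln(8km)/(\theta\delta)^2\rceil$ classifiers. Fix one such *$\delta$-approximation* as a function of the vote, $S$ and $S'$. For each epoch it belongs to a fixed family of log-cardinality at most $Q/\delta^2$.

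Let $\beta\le\gamma\le1/16$ be powers of two, to be chosen below. Let $\delta$ range over the powers of two in $[\beta,\gamma]$. Write $G$ for the tuple of $\gamma$-approximations of all the votes. It belongs to a fixed family of log-cardinality at most $kQ/\gamma^2$. Write $f_{j,\delta}$ for the $\delta$-approximation of $w_j$.

Using the realized rules, define the following subsets of $X$.

- $B_0$ contains the instances where every vote of $G$ has clearance above $\gamma$ and the cascade with votes $G$ errs.
- $B_{j,\delta}$ contains the instances where $f_{j,\delta}$ has clearance in $(2\delta,7\delta]$, the votes of $G$ in all other epochs have clearance above $9\gamma$, and the cascade formed from $f_{j,\delta}$ and those other votes errs.

Let $\Delta_j(x)$ be the clearance of the actual score vector $\psi_j(x)$. Call $x$ *exceptional* if some $\Delta_j(x)\le3\beta$, or if $\Delta_j(x)\le10\gamma$ in two different epochs. Each vote is fixed before its rule is drawn. Applying Lemma 5.2 conditionally, one epoch at a time, a point of $S'$ is exceptional with probability at most
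$$6k\beta+200k^2\gamma^2.\tag{8}$$

Three facts hold for every $x\in S\cup S'$.

*(a) If $x$ lies in $B_0$ or some $B_{j,\delta}$, the actual cascade errs at $x$.* Each approximation used has clearance greater than its distance from the actual score vector. So all deletions agree.

*(b) At most three of the sets $B_{j,\delta}$ contain $x$.* Membership implies $\delta<\Delta_j(x)\le8\delta\le8\gamma$, and $\Delta_i(x)>8\gamma$ for $i\ne j$. This determines $j$ and leaves at most three values of $\delta$.

*(c) If the actual cascade errs at a nonexceptional $x$, then $x$ lies in $B_0$ or some $B_{j,\delta}$.* If every $\Delta_j(x)>2\gamma$, then $x\in B_0$. Otherwise one epoch has $3\beta<\Delta_j(x)\le2\gamma$, and all others have clearance above $10\gamma$. The power of two with $3\delta<\Delta_j(x)\le6\delta$ lies in $[\beta,\gamma]$, and $x\in B_{j,\delta}$.

The rules are independent of $S$ and $S'$. Conditioning on them and applying (6) gives
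$$\mathbf E\,\mathbf P_{S'}(B_0)\le2\,\mathbf E\,\mathbf P_S(B_0)+\frac{3kQ}{\gamma^2m}.\tag{9}$$

**Continuations of One Run.** Treating $B_{j,\delta}$ in the same way would cost $Q/(\delta^2m)$. The next lemma saves a factor $1/\delta$.

**Lemma B.3.**
$$\mathbf E\,\mathbf P_{S'}(B_{j,\delta})\le4\,\mathbf E\,\mathbf P_S(B_{j,\delta})+\frac{96Q}{\delta m}+\frac{6kQ}{\gamma^2m}.$$

*Proof.* Let $M=1/(16\delta)$, which is an integer. Stop the run after $w_j$ is chosen. Continue it $M$ times, with independent copies of $(R_j,\dots,R_2)$. The continuations produce sets $B^1,\dots,B^M$, each having the same joint distribution with $(S,S')$ as $B_{j,\delta}$. Let $U$ be their union.

First condition on $S$, $S'$ and the rules drawn before the stop. For $x\in S\cup S'$, the $M$ events $x\in B^s$ are independent and have a common probability $\pi(x)$. Membership forces $\Delta_j(x)\le8\delta$, so Lemma 5.2 gives $\pi(x)\le1/M$. Therefore
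$$\tfrac12M\pi(x)\le1-(1-\pi(x))^M\le M\pi(x).$$
Averaging over each sample and taking expectations,
$$\mathbf E\,\mathbf P_{S'}(U)\ge\tfrac M2\,\mathbf E\,\mathbf P_{S'}(B_{j,\delta}),\qquad\mathbf E\,\mathbf P_S(U)\le M\,\mathbf E\,\mathbf P_S(B_{j,\delta}).\tag{10}$$

Now condition instead on all the rules, including all copies. They are independent of $(S,S')$. The set $U$ is determined by the $M$ coarse tuples and by $f_{j,\delta}$, which is the same in every continuation. So $U$ lies in a family of log-cardinality at most $Q/\delta^2+MkQ/\gamma^2$ that does not depend on the samples. By (6),
$$\mathbf E\,\mathbf P_{S'}(U)\le2\,\mathbf E\,\mathbf P_S(U)+\frac3m\Big(\frac Q{\delta^2}+\frac{MkQ}{\gamma^2}\Big).$$
Substitute (10) and divide by $M/2$. □

**Choice of Scales.** Put
$$\rho=\sqrt{Q/m},\qquad\ell=\log_2(2m),\qquad\varepsilon=k^2\rho\sqrt\ell .$$
It suffices to prove $\mathbf E\,\mathrm{err}_{\mathcal D}\le14\,\mathbf E\,\mathrm{err}_S+O(\varepsilon)$, so we may assume $\varepsilon<1/256$. Let $\beta$ and $\gamma$ be the largest powers of two not exceeding $\rho$ and $\sqrt\varepsilon/k$, respectively. Then $\beta\le\gamma\le1/16$. Since $\beta>1/(2\sqrt m)$, there are at most $\ell$ values of $\delta$.

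The expected error on $S'$ equals $\mathbf E\,\mathrm{err}_{\mathcal D}$. By (c), it is bounded by the sum of (8), (9) and the bounds of Lemma B.3. By (a) and (b), the training terms total at most $(2+3\cdot4)\,\mathbf E\,\mathrm{err}_S$. Using $\sum_\delta1/\delta\le2/\beta$,
$$\mathbf E\,\mathrm{err}_{\mathcal D}\le14\,\mathbf E\,\mathrm{err}_S+6k\beta+200k^2\gamma^2+\frac{192k\rho^2}\beta+\frac{9k^2\ell\rho^2}{\gamma^2}.$$
Each of the last four terms is $O(\varepsilon)$. □

## C PROOFS OF THEOREM 6.1 AND PROPOSITION 6.2

**Upper Bounds.** Cascades whose votes each average $n$ classifiers form a fixed family of log-cardinality at most $knd=O(D)$. By Lemma B.2, at any given instance, thinning moves every clipped score in every epoch by less than $\theta/4$, except with probability at most $1/m$. When later votes depend on earlier draws, apply the lemma conditionally in each epoch.

For part 1, a score of at least $\theta$ then remains positive, so it is not the lowest. Hence $\mathbf E\,\mathrm{err}_S\le\mathcal L+1/m$. Apply (7) to the error sets of the family.

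For part 2, thin the finished cascade for the purpose of analysis. Let $B$ be the set where the thinned cascade errs or has a gap of at most $\theta/2$ in its clipped scores. Consider an instance where all clipped scores move by less than $\theta/4$.

- If the instance is outside $B$, the two cascades make the same deletions, so the original cascade is correct.
- If the original cascade is correct with all gaps at least $\theta$, the instance is outside $B$. Here clipping preserves gaps of size $\theta$, because the lowest score is nonpositive and $\theta\le1$.

Thus $\mathbf E\,\mathrm{err}_{\mathcal D}\le\mathbf E\,\mathbf P_{\mathcal D}(B)+1/m$ and $\mathbf E\,\mathbf P_S(B)\le\mathcal L+1/m$. Apply (7) to the family of sets $B$.

In both parts we obtain, for every $t>0$,
$$\mathbf E\,\mathrm{err}_{\mathcal D}\le(1+t)\Big(\mathcal L+\frac1m\Big)+\Big(1+\frac1t\Big)\frac{knd}m+\frac1m .$$
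Optimizing over $t$ proves Theorem 6.1.

**A Shattered Set.** Let $N$ be the largest power of two not exceeding $\theta^{-2}$. Take $\mathcal G$ on $[qN]$ from Lemma 4.1. Its convex hull contains every function with values $(1\pm\theta)/2$. Let $X$ be the disjoint union of copies $X_{j,b}$ of $[qN]$, for $2\le j\le k$ and $1\le b\le\lfloor j/2\rfloor$. Call $j$ the *level* of the copy. Then $X$ has $V=\lfloor k^2/4\rfloor qN$ points.

A weak classifier is specified by a level $j$, an index $0\le b\le\lfloor j/2\rfloor$, a function $g\in\mathcal G$, and positions $a,a',a''\in[j]$. It outputs $1+g$ on $X_{j,b}$, where $X_{j,0}$ is empty. It outputs $a$ on the rest of level $j$, $a'$ on higher levels, and $a''$ on lower levels. There are at most $k^5(2/\theta^2)^q$ such classifiers.

Fix any $y:X\to\{1,2\}$. Define the vote of epoch $j$ by drawing the parameters as follows, ignoring $a$ and $a''$ when $j=2$.

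- Choose each $b\ge1$ with probability $2/j$, and $b=0$ with the remaining probability.
- Given $b\ge1$, draw $g$ so that $1+g(x)=y(x)$ with probability $(1+\theta)/2$ at each $x\in X_{j,b}$.
- Draw $a$ uniformly from $\{3,\dots,j\}$.
- Draw $a'$ and $a''$ from the share vectors with scores $(\theta,0,\dots,0,-\theta)$ and $(\theta,\theta,0,\dots,0,-2\theta)$, respectively.

Consider an instance of level $j$. The epochs before $j$ delete the last position and keep classes 1 and 2. In epoch $j$, the correct class has score $\theta$, the other member of $\{1,2\}$ has score $-\theta$, and all other classes have score 0. After that deletion the correct class is in position 1, which the later epochs keep. The margin and all gaps are at least $\theta$.

**The Learning Bound.** Give $V-1$ of the points mass $\min\{1/(V-1),1/(2m)\}$ each, and put the remaining mass on the last point. Draw $y$ uniformly from $\{1,2\}^X$. Each of the $V-1$ points is unseen with probability at least $1/2$, and any learner errs on an unseen point with probability at least $1/2$. So some $y$ forces expected error at least $\frac14\min\{1,(V-1)/(2m)\}$. This proves Proposition 6.2.

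Finally, consider the trainer that picks any labeling in $\{1,2\}^X$ consistent with $S$ and uses the votes above. It has $\mathcal L=0$ in part 2 of Theorem 6.1. It has $\mathcal L\le1/m$ in part 1, because changes smaller than $\theta/4$ alter no deletion. The learning bound applies to this trainer, so the term $D/m$ is necessary in both parts, up to logarithmic factors. □
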